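# On the Globalization of ASPIN employing Averaged Local Models – Superlinear Convergence Independent of the Non-Linearity and the Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear Schwarz preconditioning is meant to make Newton's method insensitive to strong local non-linearities. We prove that a globalized variant of ASPIN has this property. Each iteration consists of two parallel sweeps of local problems and one global quadratic programming problem. For scalar elliptic problems whose non-linearity is the sum of a convex and a concave non-decreasing function, the energy error is reduced by the factor $(C/i)^i$ within $i$ iterations, from every initial iterate. The constant $C$ is independent of the non-linearity, the data and the mesh. The resulting iteration count $O(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ is shown to be optimal. We also prove uniform superlinear convergence for elliptic systems without a maximum principle, including linear elasticity with penalized contact for arbitrary gaps and penalty parameters. Without the preconditioner, Newton trust-region methods can need a number of steps proportional to $1/h$.

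## 1. Introduction

On a parallel computer, work inside a subdomain is cheap compared with a step that couples all subdomains. A non-linear solver should therefore deal with strong non-linearities locally and need few global steps. We study this question for the programming problem

$$u\in\mathbb R^n:\quad J(u)=\tfrac12\langle Au,u\rangle+\sum_{p=1}^n\phi_p(u_p)=\min!\tag{1.1}$$

Here $A$ is a symmetric positive definite stiffness matrix, and the $\phi_p$ are convex and continuously differentiable. The *laws* $\beta_p=\phi_p'$ contain the loads. They may vary arbitrarily from node to node, and we assume no bound on them or on their derivatives.

Cai and Keyes [6] introduced the additively preconditioned inexact Newton method (ASPIN) to remove unbalanced non-linearities by subdomain solves. Related methods were proposed in [7, 10]. Without a safeguard, such iterations can cycle [16]. Gross and Krause [13] interpreted the ASPIN step as the minimizer of a quadratic model and obtained global convergence by trust-region control. Their experiments show a gain from the preconditioner. Their analysis treats it as a perturbation, and so cannot account for this gain.

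The closest results known to us are of three kinds.

- Non-linear Schwarz iterations without a Newton step converge linearly [3, 21]. For semilinear problems, Park [19] proved a linear rate independent of the non-linearity.
- For M-matrices and concave laws, Brenner [4, 5] proved global monotone convergence of preconditioned Newton methods.
- Semismooth Newton methods converge superlinearly near the solution [14] and can be globalized [1]. The onset of the fast phase depends on the problem. For obstacle and contact problems, iteration counts grow under mesh refinement [18]. Christof and Wachsmuth [8] proved Newton differentiability of solution operators of obstacle-type problems, which is an asymptotic statement for fixed data. The analogous question for subdomain solution maps is raised in [9].

We are not aware of a superlinear rate for (1.1) that is uniform in the non-linearity.

Here we prove such rates. Following [13], we recombine the local solutions through a quadratic programming problem. Our model averages the second-order expansions at the local solutions, and a second, damped local sweep follows its minimization. For scalar problems, *the sum of the contraction factors of all iterations* is bounded by a constant that depends only on the linear part and the decomposition (Theorem 5.3). For systems with convex laws, the number of iterations whose contraction factor exceeds a given $\varepsilon$ is bounded in the same uniform way (Theorem 6.3). Section 7 shows that the scalar iteration count is optimal, and that neither the preconditioner nor the assumption on the shape of the laws can simply be dropped.

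The usual Newton estimate is unavailable, since the linearization error can be of first order at any prescribed distance from the solution. We show that, after the local solves, this happens only for a bounded number of dyadic distances. Summing linearization errors over scales is familiar from quantitative differentiation [11]. For one unknown, a related argument occurs in Radzik's analysis of Newton's method [20].

## 2. The Domain Decomposition Framework

Products, inequalities, maxima and the parts $v^\pm=\max\{\pm v,0\}$ of vectors are taken componentwise. We write $\|v\|_Q^2=\langle Qv,v\rangle$.

Let $\Omega^1,\dots,\Omega^N$ be overlapping index sets, and let $\mathcal S^k$ be the space of vectors supported in $\Omega^k$. Let $0\le\chi^k\in\mathcal S^k$ satisfy $\sum_k\chi^k=1$, and put $\omega^k=\operatorname{supp}\chi^k$. We write $\theta\prec\theta'$ if $\theta'_q=1$ whenever $A_{pq}\ne0$ for some $p\in\operatorname{supp}\theta$.

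Throughout, we assume that there are a positive diagonal matrix $M$, an integer $d\ge1$ and a constant $\Lambda\ge\max\{N,2\}$ with the following properties.

**(A1)** The $j$-th smallest eigenvalue of $M^{-1}A$ is at least $j^{2/d}/\Lambda$.

**(A2)** For each $k$ there are cut-off vectors in $\mathcal S^k$ with values in $[0,1]$ and $\chi^k\prec\eta_0^k\prec\dots\prec\eta_{d+1}^k$. Every member $\theta$ of this chain satisfies, for all $v$ and $p$,
$$\|\theta v\|_A\le\Lambda\|v\|_A,\qquad \kappa_p(\theta):=\sum_q|A_{pq}|(\theta_p-\theta_q)^2\le\Lambda M_{pp}.$$

**The letter $C$ denotes constants that depend only on $\Lambda$ and $d$.** A *Stieltjes matrix* is a symmetric positive definite matrix with non-positive off-diagonal entries. We consider two classes of problems.

**(S)** $A$ is a Stieltjes matrix. Each $\beta_p$ is the sum of a convex non-decreasing and a concave non-decreasing function on $\mathbb R$.

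**(V)** There is a Stieltjes matrix $L$ with non-negative row sums such that $\Lambda^{-1}L\le A\le\Lambda L$ as quadratic forms. Each $\beta_p$ is convex and non-decreasing.

In both cases $\beta_p'$ denotes the right derivative. Class (S) contains $e^t$, $\sinh t$, $|t|^{r-1}t$ for $r\ge1$, and one- and two-sided penalty terms. It is closed under translations and positive linear combinations.

**Remark 2.1.** Consider linear finite elements on shape-regular meshes of a Lipschitz polyhedron in $\mathbb R^d$. Let $A$ come from a symmetric, $H^1$-coercive second-order equation or system with bounded coefficients, and let $M$ be the lumped mass matrix. Then
$$\|v\|_A^2\simeq\sum_{\text{edges }pq}h_{pq}^{d-2}|v_p-v_q|^2+\|v\|_M^2,$$
and the right-hand side defines $L$. Assumption (A1) follows from the min-max principle and Weyl's law. For fixed overlapping subdomains, take nodal values of nested Lipschitz cut-off functions. On sufficiently fine meshes, (A2) follows from the displayed equivalence and $|A_{pq}|\lesssim h_{pq}^{d-2}$. Thus $\Lambda$ is independent of the mesh.

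Isotropic scalar diffusion on non-obtuse meshes gives a Stieltjes matrix. Class (V) needs no angle condition. It includes linear elasticity with contact in a coordinate direction, $\beta_p(t)=\gamma_p(t-g_p)^+-f_p$, for arbitrary penalty parameters $\gamma_p\ge0$, gaps $g_p$ and loads $f_p$.

We use two standard tools. The first is the localization formula
$$\|\theta v\|_A^2-\langle Av,\theta^2v\rangle=-\tfrac12\sum_{p,q}A_{pq}(\theta_p-\theta_q)^2v_pv_q\le\tfrac12\sum_p\kappa_p(\theta)v_p^2.\tag{2.1}$$
The second concerns a Stieltjes matrix $Q$. For non-negative vectors with disjoint supports we have $\langle Qv,v'\rangle\le0$. Hence $v^\pm$ and $|v|$ have $Q$-norm at most $\|v\|_Q$, and $\|v^+\|_Q^2\le\langle Qv,v^+\rangle$. This yields the *comparison principle*: if $(Qv)_p\le0$ wherever $v_p>0$, then $v\le0$.

## 3. The ASPIN Method

At an iterate $u$, the local solutions are
$$v^k=u+s^k=\operatorname*{argmin}_{v\in u+\mathcal S^k}J(v),\qquad k=1,\dots,N.\tag{3.1}$$
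ASPIN applies a Newton-type method to the equation $\sum_ks^k(u)=0$.

Suppose for the moment that the subdomains are disjoint, the laws are smooth, and the exact Jacobian is used. The linearization of $u\mapsto v^k$, evaluated at $y$, is the vector $y^k$ that equals $y$ outside $\Omega^k$ and solves
$$Ay^k+\beta(v^k)+\beta'(v^k)(y^k-v^k)=0\quad\text{on }\Omega^k.$$
The Newton iterate is characterized by $y^k=y$ for all $k$, that is, by
$$Ay+\sum_k\chi^k\big[\beta(v^k)+\beta'(v^k)(y-v^k)\big]=0.\tag{3.2}$$
We use (3.2) for overlapping subdomains as well. It then differs from the systems in [6, 10], and it remains sparse, symmetric and positive definite. If the weights take only the values $0$ and $1$, then $y$ is the Newton iterate from the restricted Schwarz point $\sum_k\chi^kv^k$, cf. [7].

## 4. A Globalized ASPIN Framework

### 4.1. The Preconditioned Quadratic Model

Equation (3.2) is the first-order condition for the model
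$$\widetilde\psi(y)=\tfrac12\langle Ay,y\rangle+\sum_{k,p}\chi_p^k\Big[\beta_p(v_p^k)(y_p-v_p^k)+\tfrac12\beta_p'(v_p^k)(y_p-v_p^k)^2\Big].\tag{4.1}$$
Its minimizer $y$ can be very close to the solution and still have an arbitrarily large energy, for instance if it slightly penetrates a stiff obstacle. We therefore correct it locally before testing for decrease. With $\eta=\eta_0^k$, let
$$\hat v^k=y+\operatorname*{argmin}_{\operatorname{supp}s\subset\operatorname{supp}\eta}\Big\{J(y+s)+\tfrac12\sum_{p:\,\eta_p>0}\frac{\kappa_p(\eta)}{\eta_p^2}s_p^2\Big\},\qquad\hat u=\sum_k\chi^k\hat v^k.\tag{4.2}$$
The damping term acts only where $\eta$ varies. It involves no information about the laws.

> **Algorithm 1 (Globalized ASPIN Strategy).**
> **Input:** $u_0\in\mathbb R^n$. For $i=0,1,\dots$:
> 1. Compute the local solutions (3.1) at $u=u_i$ in parallel.
> 2. Compute the minimizer $y$ of (4.1).
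> 3. Compute $\hat u$ from (4.2) in parallel.
> 4. Choose $u_{i+1}$ with $J(u_{i+1})\le\min\{J(\hat u),J(v^1),\dots,J(v^N)\}$, for example the best of these points.

**Remark 4.1.** Step 4 is a synchronization rule in the manner of [12]. It gives first-order convergence for every $J\in C^1$ with a compact initial level set, convex or not, however $\hat u$ is produced. Indeed, let $u_i\to\bar u$ along a subsequence, and let $s\in\mathcal S^k$. Since $J(u_i)$ is non-increasing, $J(u_{i+1})\le J(u_i+s)$ gives $J(\bar u)\le J(\bar u+s)$. Hence $\nabla J(\bar u)=0$.

### 4.2. Sufficient Decrease and the Error Equation

Let $u^*$ solve (1.1). Put $\mathcal E(u)=J(u)-J(u^*)$ and $b_p(t)=\beta_p(u_p^*+t)-\beta_p(u_p^*)$. Then
$$\mathcal E(u^*+w)=\tfrac12\|w\|_A^2+\sum_p\int_0^{w_p}b_p\ \ge\ \tfrac12\|w\|_A^2.\tag{4.3}$$
The *contraction factors* are $q_i=\mathcal E(u_{i+1})/\mathcal E(u_i)$, with $q_i=0$ if $u_i=u^*$. The first lemma is the known linear estimate, cf. [19, 21].

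**Lemma 4.2.** *For all $i$ we have $q_i\le1-(N\Lambda)^{-2}$.*

*Proof.* Let $u=u_i$, $e=u-u^*$ and $t=1/(N\Lambda^2)$. We have $J(v^k)\le J(u-t\chi^ke)$. By convexity of the $\phi_p$,
$$\begin{aligned}\sum_k\big[J(u-t\chi^ke)-J(u)\big]&\le-t\langle Au,e\rangle+t\sum_p\big[\phi_p(u_p^*)-\phi_p(u_p)\big]+\tfrac{t^2}2N\Lambda^2\|e\|_A^2\\&=-t\,\mathcal E(u).\end{aligned}$$
The smallest summand is at most the mean. ∎

**Lemma 4.3.** *For every $y$, the point $\hat u$ from (4.2) satisfies $\mathcal E(\hat u)\le C\|y-u^*\|_M^2$.*

*Proof.* Let $z=y-u^*$, $w=\hat v^k-u^*$, $\eta=\eta_0^k$ and $\kappa=\kappa(\eta)$. At every node,
$$\eta^2\big(Aw+b(w)\big)+\kappa(w-z)=0.$$
Testing with $w$ and using (2.1) gives
$$\|\eta w\|_A^2+\langle\eta^2b(w),w\rangle\le\sum_p\kappa_p\big(z_pw_p-\tfrac12w_p^2\big)\le\tfrac\Lambda2\|z\|_M^2.$$
Since $\chi^kw=\chi^k\eta w$, this bounds the quadratic term of (4.3) at $\hat u$. The remaining term is bounded by Jensen's inequality, $\int_0^tb_p\le tb_p(t)$ and $\chi^k\le\eta^2$. ∎

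It remains to estimate $z=y-u^*$. The local errors $w^k=v^k-u^*$ satisfy $Aw^k+b(w^k)=0$ on $\Omega^k$. Subtracting $Au^*+\beta(u^*)=0$ from (3.2) gives
$$(A+D)z=\sum_k\chi^k\big[b'(w^k)w^k-b(w^k)\big],\qquad D=\operatorname{diag}\sum_k\chi^kb'(w^k)\ge0.\tag{4.4}$$

For $u_i\ne u^*$ we define the *scale* $l_i\in\mathbb Z$ by
$$4^{l_i-1}<2\mathcal E(u_i)\le4^{l_i}.\tag{4.5}$$
By Lemma 4.2, at most $C$ iterates have the same scale.

## 5. Convergence for Scalar Problems

We first identify what the local solves achieve. They turn a bound in the energy norm into a pointwise bound by a non-linear barrier, and the barrier depends on the iterate only through the size of its error.

**Lemma 5.1.** *Assume (S). There is a vector $\mu\ge0$, independent of the laws, with $\|\mu\|_{A^{-1}}\le C$ and the following property. If $\|u-u^*\|_A\le\delta$, and if $W\ge0$ satisfies $AW+b(W)\ge\delta\mu$, then $w^k\le W$ on $\omega^k$ for every $k$.*

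*Proof.* Fix $k$ and omit it from the cut-off vectors. Let
$$Z=\{\zeta\in\mathbb R^n:\ \zeta=0\text{ on }\omega^k,\ A\zeta=0\text{ on }\Omega^k\setminus\omega^k\}.$$
We iterate a Caccioppoli inequality, as in [2]. For $\zeta\in Z$ we have $\zeta_p(A\zeta)_p=0$ on $\Omega^k$. Hence (2.1), with $\theta=\eta_j$ and $v=\eta_{j+1}\zeta$, gives
$$\|\eta_j\zeta\|_A^2\le\Lambda\|\eta_{j+1}\zeta\|_M^2,\qquad j=1,\dots,d.$$
Suppose that $\eta_2\zeta,\dots,\eta_{d+1}\zeta$ are $M$-orthogonal to the first $m-1$ eigenvectors of $M^{-1}A$. These are at most $d(m-1)$ linear conditions. Under them, (A1) and (A2) give $\|\eta_1\zeta\|_A\le\Lambda^{d+1}m^{-1}\|\zeta\|_A$. By the min-max principle, the squared singular values of $\zeta\mapsto\eta_1\zeta$ have sum at most $C$. Thus $\sum_j\|\eta_1\zeta_j\|_A^2\le C$ for an $A$-orthonormal basis $(\zeta_j)$ of $Z$.

Put $X=(\sum_j\zeta_j^2)^{1/2}$. Then $X_p$ is the maximum of $\zeta_p$ over the unit ball of $Z$. The Cauchy–Schwarz inequality and the signs of the off-diagonal entries give
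$$\|\eta_1X\|_A^2\le\sum_j\|\eta_1\zeta_j\|_A^2\le C.$$
If $\zeta$ attains the maximum at $p$, then $\zeta\le X$ with equality at $p$, so $(AX)_p\le(A\zeta)_p$. For $p\in\Omega^k\setminus\omega^k$ this shows $(AX)_p\le0$. For $p\in\omega^k$, every element of the unit ball attains the maximum, including $0$. Therefore $\mu^k:=-\eta_0AX$ satisfies
$$\mu^k\ge0,\qquad-A\zeta\le\|\zeta\|_A\,\mu^k\ \text{ on }\Omega^k\quad\text{for all }\zeta\in Z.$$
Moreover, $\mu^k=-\eta_0A(\eta_1X)$, so $\|\mu^k\|_{A^{-1}}\le\Lambda\|\eta_1X\|_A\le C$. We set $\mu=2\Lambda\sum_k\mu^k$.

Now let $e=u-u^*$, and let $\zeta\in Z$ equal $e^+$ outside $\Omega^k$. By comparison, $\zeta\ge0$. It minimizes the $A$-norm among vectors with its values on $\omega^k$ and outside $\Omega^k$. Hence $\|\zeta\|_A\le\|(1-\eta_0)e^+\|_A\le2\Lambda\delta$, and $-A\zeta\le\delta\mu$ on $\Omega^k$.

Consider $v=w^k-\zeta-W$. If $v_p>0$, then $p\in\Omega^k$ and $w_p^k>W_p$, so
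$$(Av)_p\le-b_p(w_p^k)+b_p(W_p)\le0.$$
Thus $v\le0$. Since $\zeta=0$ on $\omega^k$, the claim follows. ∎

Next we bound the error of the model by the change of the barrier between two consecutive scales. These changes are square summable.

**Lemma 5.2.** *Assume (S). There are numbers $\vartheta_l\ge0$ with $\sum_{l\in\mathbb Z}\vartheta_l^2\le C$ such that, for all $u$ and $l$,*
$$\|u-u^*\|_A\le2^l\quad\Longrightarrow\quad\|y-u^*\|_M\le\vartheta_l2^l.$$

*Proof.* Write each $b_p$ as the sum of a convex and a concave non-decreasing function, both vanishing at $0$. The right-hand side of (4.4) splits into four parts, according to the summand and the sign of $w_p^k$. We treat the two parts with $w_p^k>0$. The other two follow by the substitution $u\mapsto-u$, since the argument works for either one-sided derivative.

Let $f=(f_p)$ be the family of convex summands or the family of concave summands. Put $\sigma^k=f'(w^k)$, so that $0\le\sum_k\chi_p^k\sigma_p^k\le D_{pp}$. Let $r^k=|\sigma^kw^k-f(w^k)|$ where $w^k>0$, and $r^k=0$ elsewhere. Up to its sign, the contribution to the error is
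$$z=(A+D)^{-1}\rho\ge0,\qquad\rho=\sum_k\chi^kr^k.$$

Let $F_p(t)=\int_0^tf_p\ge0$. Denote by $x_l$ the minimizer and by $m_l$ the minimum of
$$E_l(x)=\tfrac12\|x\|_A^2-\langle\mu,x\rangle+4^{-l}\sum_pF_p(2^lx_p).$$
Then $-C\le m_l\le0$, and $x_l\ge0$ by comparison. We show that $(m_l)$ is monotone and that
$$\|z\|_M^2\le C\,4^l\,|m_{l+1}-m_l|.\tag{5.1}$$
This proves the lemma, because the $m_l$ do not depend on $u$.

The vectors $W=2^lx_l$ and $W'=2^{l+1}x_{l+1}$ solve
$$AW+f(W)=2^l\mu,\qquad AW'+f(W')=2^{l+1}\mu.$$
Since $b\ge f$ on $[0,\infty)$, Lemma 5.1 gives $w^k\le W$ on $\omega^k$. With $G_p(t)=F_p(t)-4F_p(t/2)$ we have $G_p'(t)=f_p(t)-2f_p(t/2)$ and
$$E_{l+1}(x)-E_l(x)=4^{-l-1}\sum_pG_p(2^{l+1}x_p).$$

**Case 1: $f$ is concave.** Here $f(2W)\le2f(W)$, so $Y:=W'-2W\ge0$ by comparison. Also $G_p\le0$ on $[0,\infty)$. By strong convexity of $E_{l+1}$,
$$m_l-m_{l+1}\ge E_{l+1}(x_l)-E_{l+1}(x_{l+1})\ge\tfrac12\,4^{-l-1}\|Y\|_A^2.$$
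On $\omega^k$ we have $f'(W)\le\sigma^k$. Using $f(W')\le f(W)+f'(W)(W'-W)$, we obtain there
$$AY+\sigma^kY\ge2f(W)-f(W')+f'(W)Y\ge f(W)-f'(W)W\ge r^k.$$
The last inequality holds because $f_p(t)-tf_p'(t)$ vanishes at $0$ and is non-decreasing on $[0,\infty)$. Averaging with the weights $\chi^k$ gives $(A+D)Y\ge\rho$. Hence $0\le z\le Y$, and (5.1) follows from (A1).

**Case 2: $f$ is convex.** Now $Y:=2W-W'\ge0$ by comparison, and $G_p$ is non-negative and non-decreasing on $[0,\infty)$. Evaluating $E_l$ at $x_{l+1}$ gives
$$m_{l+1}-m_l\ge4^{-l-1}\Big(\tfrac12\|Y\|_A^2+\sum_pG_p(W_p')\Big).\tag{5.2}$$
Consider a node of $\omega^k$ with $0<w\le W$, and omit the indices. We have $0\le r\le\sigma w$. If $w\le2Y$, then $r\le2\sigma Y$.

Otherwise $W'\ge\frac32w$. For $w\le t\le2w$, convexity gives $f(t)\ge\sigma t-r$ and $2f(t/2)\le tf(w)/w=\sigma t-rt/w$. Thus $G'(t)\ge r(t/w-1)$. Integration over $[w,\frac32w]$ gives $G(W')\ge rw/8$, and so $r^2\le\sigma wr\le8\sigma G(W')$.

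Adding the two alternatives and averaging over $k$, we find
$$\rho\le\bar\rho:=2DY+\big(8DG(W')\big)^{1/2}.$$
Hence $0\le z\le\bar z:=(A+D)^{-1}\bar\rho$. The vector $g=\bar z-2Y$ solves $(A+D)g=-2AY+(8DG(W'))^{1/2}$. Testing with $g$ yields
$$\|g\|_{A+D}^2\le4\|Y\|_A^2+8\sum_pG_p(W_p').$$
Together with (5.2) and (A1), this proves (5.1). ∎

**Theorem 5.3.** *Let (A1), (A2) and (S) hold. There is $C=C(\Lambda,d)$ such that, for every $u_0\in\mathbb R^n$, Algorithm 1 satisfies*
$$\sum_{i=0}^\infty q_i\le C,\qquad\text{and hence}\qquad\mathcal E(u_i)\le\Big(\frac Ci\Big)^i\mathcal E(u_0)\quad(i\ge1).$$

*Proof.* By (4.3), (4.5) and Lemmas 4.3 and 5.2, we have $q_i\le C\vartheta_{l_i}^2$ whenever $u_i\neq u^*$. Each scale occurs at most $C$ times, which gives the first claim. The second follows from the inequality between the geometric and arithmetic means. ∎

## 6. Convergence for Systems

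In class (V), the matrix $A$ need not obey a comparison principle. We replace barriers by compactness: the rescaled local errors of all scales lie in a bounded number of small balls. The first lemma provides this for a fixed load.

**Lemma 6.1.** *Let $L'$ be a Stieltjes matrix, and let $Q$ be symmetric with $\Lambda^{-2}L'\le Q\le L'$. Let $\lambda$ and $\alpha$ have entries in $[0,\infty)$ and $[0,\infty]$, respectively, with $\min\{\lambda,\alpha\}=0$. Define*
$$\Phi_\delta(x)=\begin{cases}-\langle\lambda,x\rangle/\delta&\text{if }x\le\alpha/\delta,\\+\infty&\text{otherwise.}\end{cases}$$
*Fix $f$ and $0<\tau\le\frac12$. The minimizers $X_\delta$ of $\frac12\|x\|_Q^2-\langle f,x\rangle+\Phi_\delta(x)$, for all $\delta>0$, are covered by at most $\exp(C\log^2\tau^{-1})$ balls of radius $\tau\|f\|_{L'^{-1}}$ in the norm of $L'$.*

*Proof.* We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L'$. Note that $\Phi_\delta\ge0=\Phi_\delta(0)$. Let $P_\delta(Y)$ minimize $\frac12\|x-Y\|^2+\Phi_\delta(x)$. This map is non-expansive and fixes $0$.

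Fix $Y$ and $\delta<\delta'$. Put $X=P_\delta(Y)$ and $\xi=L'(Y-X)$, and define $X',\xi'$ likewise. Optimality gives $\xi\ge-\lambda/\delta$, with equality where $X<\alpha/\delta$. In particular, $\xi\ge0$ where $X>0$, and $\xi\le0$ where $X<0$. Where $X'>X$, we have $\xi=-\lambda/\delta\le-\lambda/\delta'\le\xi'$. By comparison, $X'\le X$.

The vector $e=X^+-X'^+\ge0$ is supported where $X>0$. The vector $e'=X'^--X^-\ge0$ is supported where $X'<0$. Therefore
$$0\le\langle\xi,e\rangle\le(Y-X^+,e),\qquad0\ge\langle\xi',e'\rangle\ge(Y+X'^-,e').$$
Put $V(\delta)=\|Y-X^+\|^2-\|Y+X^-\|^2$. Expanding the squares gives
$$\|X-X'\|^2\le2\|e\|^2+2\|e'\|^2\le2\big(V(\delta')-V(\delta)\big).$$
Since $|V|\le4\|Y\|^2$, subdividing the range of $V$ shows that $\{P_\delta(Y):\delta>0\}$ is covered by at most $1+16\sigma^{-2}$ balls of radius $\sigma\|Y\|$, for every $\sigma>0$.

Now let $R=\|f\|_{L'^{-1}}$ and $T(x)=x-L'^{-1}(Qx-f)$. Then $X_\delta=P_\delta(T(X_\delta))$ and $\|X_\delta\|\le\Lambda^2R$. The map $T$ contracts by the factor $1-\Lambda^{-2}$.

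Consider a ball with center $x$ and radius $r\le\Lambda^2R$ that contains some of the $X_\delta$. Each of these lies within $(1-\Lambda^{-2})r$ of $P_\delta(T(x))$, and $\|T(x)\|\le CR$. They are therefore covered by $C\tau^{-2}$ balls of radius
$$(1-\Lambda^{-2})r+\tfrac12\Lambda^{-2}\tau R.$$
We start from one ball of radius $\Lambda^2R$ and repeat this refinement $C\log\tau^{-1}$ times. ∎

The next lemma shows that the model cannot be poor at many different scales.

**Lemma 6.2.** *Assume (V), and let $K\ge2$ be an integer. There is an integer $K_0\le\exp(CK^{2d+1})$, depending only on $K,\Lambda,d$, with the following property. Let $u^{(1)},\dots,u^{(K_0)}$ be any points with $2\mathcal E(u^{(l)})\le\delta_l^2$, where $\delta_{l+1}\ge2\delta_l>0$. Then for some $l$, the minimizer $y$ of the model built at $u^{(l)}$ satisfies*
$$\|y-u^*\|_A\le CK^{-1/2}\delta_l.$$

*Proof.* Let $w_l^k$ be the local errors at $u^{(l)}$. In this proof, nodal values are written in parentheses.

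**Step 1: Reduction to springs.** We represent the laws by elastic springs that end at rigid obstacles. Replace $b_p$ by the maximum $\tilde b_p$ of its tangents at $0$ and at all points $w_l^k(p)$. On a half-line containing these points,
$$\tilde b_p(t)=\sum_{m:\,p_m=p}c_m\big[(t-a_m)^+-a_m^-\big],\qquad c_m>0.$$
Here $m$ runs over finitely many *springs* attached to the node $p_m=p$. The $a_m$ are the intersections of consecutive tangents, and the $c_m$ are the increments of their slopes. A positive first slope is represented by one further $a_m$ to the left of all the points.

Each tangent corresponds to an initial segment of this list. Hence, for $w=w_l^k$, there is a set $\mathcal C=\mathcal C_l^k$ of *active* springs such that $a_m\le w(p_m)$ on $\mathcal C$ and $a_m\ge w(p_m)$ off $\mathcal C$. With $\alpha(m)=a_m^+$ and $\lambda(m)=c_ma_m^-$, the original law satisfies, at $t=w(p)$,
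$$b_p'(t)=\sum_{m\in\mathcal C}c_m,\qquad tb_p'(t)-b_p(t)=\sum_{m\in\mathcal C}c_m\alpha(m)+\sum_{m\notin\mathcal C}\lambda(m).\tag{6.1}$$
The sums run over the springs at $p$.

We add one node for each spring and define
$$\|x\|_{\mathbf A}^2=\|x\|_A^2+\sum_mc_m\big(x(p_m)-x(m)\big)^2,$$
where $A$ and $M$ act on the original nodes only. Define $\mathbf L$ from $L$ in the same way. It is a Stieltjes matrix with non-negative row sums, and $\Lambda^{-1}\mathbf L\le\mathbf A\le\Lambda\mathbf L$. Cut-off vectors are extended by $\theta(m)=\theta(p_m)$. Then (2.1) and the bounds in (A2) remain valid. On the original nodes we set $\alpha=\infty$ and $\lambda=0$.

Extend $w=w_l^k$ by $w(m)=\min\{w(p_m),a_m\}+a_m^-$. Then $w\le\alpha$, with equality on $\mathcal C_l^k$, and
$$(\mathbf Aw)(p)=0\quad(p\in\Omega^k),\qquad(\mathbf Aw)(m)=\lambda(m)-c_m\big(w(p_m)-a_m\big)^+.\tag{6.2}$$
Thus $x_l^k=w_l^k/\delta_l$ satisfies the optimality conditions for $\frac12\|x\|_{\mathbf A}^2+\Phi_{\delta_l}(x)$ on $\Omega^k$ and at all spring nodes.

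The springs at $p$ contribute $\delta_l^{-2}\int_0^{w(p)}\tilde b_p$ to this functional. For $t=w(p)$ we have $\int_0^t\tilde b_p\le2\int_0^tb_p$. If $t\ge0$, this follows from $\tilde b_p\le b_p$. If $t<0$, convexity gives $\int_0^t\tilde b_p\le tb_p(t)\le2\int_0^tb_p$. Local minimization does not increase $J$, so
$$\tfrac12\|x_l^k\|_{\mathbf A}^2+\Phi_{\delta_l}(x_l^k)\le1.\tag{6.3}$$

**Step 2: Many scales have nearly the same local errors.** Let $\tau=1/K$. By (A1), the $A$-ball of radius $\sqrt2$ lies within $M$-distance $\tau^2/8$ of a space of dimension at most $C\tau^{-2d}$. It therefore contains a $\tau^2$-net for the $M$-norm with at most $\exp(CK^{2d+1})$ elements.

Let $x=x_l^k$ and $\eta=\eta_0^k$. Choose a net point $g$ with $\|x-g\|_M\le\tau^2$, and let $X$ minimize
$$\tfrac12\|X\|_{\mathbf A}^2+\Phi_{\delta_l}(X)+\tfrac12\tau^{-2}\|X-g\|_M^2.$$
By (6.3), $\|X-g\|_M^2\le2\tau^2+\tau^4$. Hence $e=X-x$ satisfies $\|e\|_M\le3\tau$. Subtracting the optimality conditions, and using the monotonicity of each component of $\partial\Phi_{\delta_l}$, we get
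$$e\,\big(\mathbf Ae+\tau^{-2}M(X-g)\big)\le0\quad\text{on }\operatorname{supp}\eta.$$
Summation with the weights $\eta^2$ gives
$$\langle\mathbf Ae,\eta^2e\rangle\le\tau^{-2}\big(\|x-g\|_M\|\eta e\|_M-\|\eta e\|_M^2\big)\le\tau^2/4.$$
By (2.1), $\|\eta e\|_{\mathbf A}\le C\tau$.

For fixed $g$, apply Lemma 6.1 with accuracy $\tau^2$ and
$$Q=\mathbf A+\tau^{-2}M,\qquad L'=\Lambda\mathbf L+\tau^{-2}M,\qquad f=\tau^{-2}Mg.$$
Here $\|f\|_{L'^{-1}}\le C/\tau$. It follows that, for each $k$, the vectors $\bar x_l^k=\eta_0^kx_l^k$ lie in at most $\exp(CK^{2d+1})$ balls of $\mathbf A$-radius $C/K$. This count does not depend on $K_0$ or on the springs.

By the pigeonhole principle, a suitable $K_0\le\exp(CK^{2d+1})$ yields $K+1$ indices that share a ball for every $k$. We renumber them $1,\dots,K+1$ in increasing order. Then
$$\|\bar x_l^k\|_{\mathbf A}\le C,\qquad\|\bar x_l^k-\bar x_j^k\|_{\mathbf A}\le C/K\qquad\text{for all }k,l,j.\tag{6.4}$$

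**Step 3: The active springs.** We construct a vector of small norm that interpolates the rescaled obstacle on the active springs. Fix $k$ and omit it. Let $U_j=\delta_j\bar x_j$ and $\bar U=\max_jU_j\le\alpha$. For $l<j$ put
$$Y_{lj}=\frac{\delta_j}{\delta_j-\delta_l}(\bar x_l-\bar x_j),\qquad\text{so that}\qquad Y_{lj}-\bar x_l=\frac{U_l-U_j}{\delta_j-\delta_l}.\tag{6.5}$$
By (6.4), $\|Y_{lj}\|_{\mathbf L}\le C/K$. For $l\le K$ define
$$h_l=\min\Big\{\bar U/\delta_l,\ \min_{j>l}Y_{lj}\Big\}\le\alpha/\delta_l.$$
At a spring $m\in\mathcal C_l^k$ with $p_m\in\omega^k$, we have $U_l=\bar U=\alpha$. By (6.5), $h_l=\alpha/\delta_l$ there.

We claim that $\sum_{l\le K}\|h_l\|_{\mathbf L}^2\le C$. The form $\|\cdot\|_{\mathbf L}^2$ is a weighted sum of squared differences along edges. The row sums give edges to a ground node, at which all vectors vanish. On each edge, interpolate the $\bar x_j$ affinely in $t\in[0,1]$, and define $\bar U(t)$, $Y_{lj}(t)$ and $h_l(t)$ by the formulas above. The squared difference of $h_l$ along the edge is at most $\int_0^1\dot h_l^2$.

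Let $j(t)$ be an index attaining $\bar U(t)$. Except at finitely many $t$, either $\dot h_l=\dot Y_{lj}$ for some $j>l$, or $\bar U/\delta_l<Y_{lj}$ for all $j>l$. In the second case $\bar x_l<Y_{lj}$, so (6.5) gives $U_j<U_l$ for all $j>l$. Then $j(t)\le l$ and $\dot h_l=(\delta_{j(t)}/\delta_l)\,\dot{\bar x}_{j(t)}$. Summing a geometric series, we obtain
$$\sum_l\dot h_l^2\le\tfrac43\max_j\dot{\bar x}_j^2+\sum_{l<j}\dot Y_{lj}^2\le\tfrac83\dot{\bar x}_1^2+\tfrac83\sum_j(\dot{\bar x}_j-\dot{\bar x}_1)^2+\sum_{l<j}\dot Y_{lj}^2.$$
Integration, summation over the edges and (6.4) prove the claim.

Consequently, some $l\le K$ satisfies $\sum_k\|h_l^k\|_{\mathbf L}^2\le C/K$. We fix this $l$ and put $h=\max_kh_l^k$. Estimating edge by edge gives $\|h\|_{\mathbf L}^2\le\sum_k\|h_l^k\|_{\mathbf L}^2$. Therefore
$$\|h\|_{\mathbf A}\le CK^{-1/2},\qquad\delta_lh(m)=\alpha(m)\quad\text{whenever }m\in\mathcal C_l^k,\ p_m\in\omega^k.\tag{6.6}$$

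**Step 4: The inactive springs.** Let $g\in\mathbb R^n$. Define $g^k\ge0$ as $\chi^k|g|$ on the original nodes. Put $g^k(m)=0$ for $m\in\mathcal C_l^k$, and $g^k(m)=g^k(p_m)$ otherwise. Let $D$ be the matrix from (4.4) at $u^{(l)}$. By (V), (A2) and (6.1), $\|g^k\|_{\mathbf A}\le C\|g\|_{A+D}$. By (6.2) and $\chi^k\prec\eta_0^k$,
$$\langle\mathbf A\bar x_l^k,g^k\rangle=\frac{\langle\lambda,g^k\rangle}{\delta_l},\qquad\langle\mathbf A\bar x_{l+1}^k,g^k\rangle\le\frac{\langle\lambda,g^k\rangle}{\delta_{l+1}}\le\frac{\langle\lambda,g^k\rangle}{2\delta_l}.$$
Subtracting and using (6.4) gives
$$\langle\lambda,g^k\rangle\le CK^{-1}\delta_l\|g\|_{A+D}.\tag{6.7}$$

**Step 5: Conclusion.** Take $g=y-u^*-\delta_lh$ on the original nodes. Testing (4.4) with $g$ and inserting (6.1) and (6.6), we obtain
$$\|g\|_{A+D}^2\le-\delta_l\langle Ah,g\rangle+\delta_l\sum_k\sum_{m\in\mathcal C_l^k}\chi^k(p_m)c_m\big(h(m)-h(p_m)\big)g(p_m)+\sum_k\langle\lambda,g^k\rangle.$$
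By the Cauchy–Schwarz inequality, the double sum is at most $\|h\|_{\mathbf A}\|g\|_D$. Now (6.6) and (6.7) give $\|g\|_{A+D}\le CK^{-1/2}\delta_l$. Since $y-u^*=g+\delta_lh$, the lemma follows. ∎

**Theorem 6.3.** *Let (A1), (A2) and (V) hold. There is $C=C(\Lambda,d)$ such that, for every $u_0\in\mathbb R^n$ and every $0<\varepsilon<1$, Algorithm 1 satisfies*
$$\#\{i:q_i>\varepsilon\}\le\exp\big(C\varepsilon^{-(2d+1)}\big).$$
*In particular,*
$$\mathcal E(u_i)\le\Big(\frac C{\log i}\Big)^{i/(4d+2)}\mathcal E(u_0)\qquad(i\ge2).$$

*Proof.* Let $K\ge2$, and suppose that the iterates with $q_i>\varepsilon$ have at least $K_0$ different scales. Apply Lemma 6.2 to representatives of $K_0$ of these scales, with $\delta=2^{l_i}$. By Lemma 4.3 and (4.5), one of them has $q_i\le C/K$. This is a contradiction for a suitable $K\le C/\varepsilon$. Each scale occurs at most $C$ times, which proves the first claim.

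For large $i$, choose $\varepsilon=(C/\log(i/2))^{1/(2d+1)}$. Then at least half of $q_0,\dots,q_{i-1}$ are at most $\varepsilon$, and the others are at most $1$. The remaining $i$ are covered by enlarging $C$. ∎

## 7. Examples and Lower Bounds

Both examples use linear elements for $-u''$ on $(0,1)$, with homogeneous Dirichlet conditions and mesh size $h=1/(4m)$. The subdomains are $(0,\frac34)$ and $(\frac14,1)$. The laws are convex, so for small $h$ Theorem 5.3 applies with an absolute constant.

### 7.1. The Method without Preconditioning

Exact Euclidean trust-region steps, rejected steps and damped Newton steps all have the form
$$u_{i+1}=u_i+t_is_i,\qquad\big(\nabla^2J(u_i)+\nu_iI\big)s_i=-\nabla J(u_i),\qquad t_i\in[0,1],\ \nu_i\ge0.\tag{7.1}$$
The following example rests on the known slow release of active nodes, cf. [18].

**Proposition 7.1.** *For every $m$ there are convex non-decreasing laws for which every iteration (7.1) with $u_0=0$ satisfies $\mathcal E(u_i)\ge\frac14\mathcal E(u_0)$ for all $i<1/(4h)$.*

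*Proof.* Let $\beta_p=0$ for $p<2m$, $\beta_{2m}=1$, and $\beta_p(t)=\max\{\gamma t,-h/50\}$ for $p>2m$. Normalize $\phi_p(0)=0$. We claim that, as $\gamma\to\infty$ with $m$ fixed,
$$u_i(p)=O\big(\gamma^{-(p-2m-i)^+}\big)\qquad(i<m),$$
uniformly in the parameters of (7.1).

Assume this for $i$. We have $\nabla J(u_i)=\nabla^2J(u_i)u_i+O(1)$ and $\nabla^2J\ge A$, so $s_i=O(1)$. For $p\ge2m+i+2$ and large $\gamma$, we have $\beta_p'(u_i(p))=\gamma$, and the $p$-th component of the gradient is $O(\gamma^{-(p-2m-i-1)})$. These rows of (7.1) give
$$\max_{q\ge p}|s_i(q)|=O(\gamma^{-1})\big(|s_i(p-1)|+\gamma^{-(p-2m-i-1)}\big).$$
Induction on $p$ proves the claim for $i+1$.

In particular, $u_i(3m)\to0$. We have $J(u)\ge\frac12\|u\|_A^2+u(2m)$. The minimum of the right-hand side is $-\frac18$, and it is $-\frac1{12}$ under the constraint $u(3m)=0$. Evaluating $J$ at the unconstrained minimizer gives $J(u^*)\le-\frac18+\frac1{400}$. Thus $\mathcal E(u_0)\le\frac18$, whereas $\mathcal E(u_i)\ge\frac1{24}-\frac1{400}-o(1)>\frac1{32}$ for large $\gamma$. ∎

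### 7.2. Optimality of the Iteration Count

Let all $\phi_p$ vanish except for an unknown $\phi$ at the midpoint. A *query* selects a number $t$ and returns the germ of $\phi$ at $t$. The number is either prescribed, or it is the midpoint value of a local solution as in (3.1) or (4.2), with arbitrary boundary data and non-negative damping. One iteration of Algorithm 1 requires at most five queries.

**Theorem 7.2.** *Let $0<\varepsilon\le\frac12$. Suppose that a deterministic method reduces $\mathcal E$ by the factor $\varepsilon^2$ within $j$ queries, for every initial iterate and every convex non-decreasing law $\phi'$. Then, with an absolute constant $C$,*
$$j+1\ge\frac{\log\varepsilon^{-1}}{\log(C\log\varepsilon^{-1})}.$$

*Proof.* We construct a resisting oracle in the sense of [17]. Eliminating all other nodes reduces $J$ to $g(t)=2t^2+\phi(t)$. In a local problem, the Schur complement at the midpoint is at least $6$. Every query point therefore solves
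$$t+\sigma g'(t)=a,\qquad0\le\sigma\le\tfrac12,\tag{7.2}$$
where $\sigma$ and $a$ are chosen by the method.

Let $\tau=1/\operatorname{arsinh}(1/\varepsilon)<1$. Define $g_0$ by $g_0(0)=g_0'(0)=0$ and
$$g_0''(t)=5+\tau\operatorname{arsinh}(t/\varepsilon)\quad\text{for }|t|\le1,$$
and continue $g_0''$ by constants. Let $r_0=0$ and $\ell_j=(c\tau/5)^j$, with a small absolute constant $c\le\frac18$. We construct $g_j$ and $r_j$ with three properties:

- $g_j''$ is non-decreasing, with values in $[4,6]$.
- $g_j(t)=g_0(t-r_j)$ on $I_j=[r_j-\ell_j,r_j+\ell_j]$.
- The first $j$ answers are correct for $g_j$, and their query points lie outside $I_j$.

Fix a smooth function $\theta$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Suppose $\ell=\ell_j\ge\varepsilon$, and put $s=c\tau\ell=5\ell_{j+1}$. Define
$$g^\pm(r_j+t)=g_j(r_j+t)+\theta(t/\ell)\big[g_0(t\mp s)-g_0(t)\big].$$
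For $\ell/8\le|t|\le5\ell/8$ we have $|g_0^{(\nu)}(t)|\le C\ell^{2-\nu}$ for $1\le\nu\le4$. On $\ell/4\le|t|\le\ell/2$, the third derivative of the added term is thus at most $Cc\tau/\ell$ in modulus, whereas $g_0'''\ge\tau/(2\ell)$. For small $c$, the functions $(g^\pm)''$ are therefore non-decreasing. They agree with $g_j''$ outside $I_j$, so their values lie in $[4,6]$.

Let $I^\pm$ be the interval of radius $\ell_{j+1}$ around $r_j\pm s$. On $I^\pm$, the function $g^\pm$ is a translate of $g_0$ with minimizer $r_j\pm s$. There, the left-hand side of (7.2) for $g^\pm$ is within $4\ell_{j+1}<s$ of $r_j\pm s$. Hence, for at least one sign, the next query point lies outside $I^\pm$. This sign defines $g_{j+1}$ and $r_{j+1}$.

Suppose that $\ell_{j+1}\ge\varepsilon$ after the last query. Both $g^+$ and $g^-$ are consistent with all answers, and their minimizers are $2s$ apart. For one of them, the output has $\mathcal E\ge2s^2\ge50\varepsilon^2$. Take $u_0$ to be affine on each half of the interval, with midpoint value $1$. Then $\mathcal E(u_0)=g_0(1)\le3$, so the method fails. Consequently $(c\tau/5)^{j+1}<\varepsilon$, which proves the theorem. ∎

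**Remark 7.3.** If all non-decreasing laws are admitted, the same construction works with $g_0(t)=\frac52t^2$, $s=c\ell$ and $\ell_j=(c/5)^j$. The added term changes the second derivative by at most $Cc\le1$, on disjoint regions for different $j$. The number of queries is then at least proportional to $\log\varepsilon^{-1}$. Thus monotonicity of the laws alone permits no uniform superlinear rate.

## 8. Conclusions

We have shown that non-linear Schwarz preconditioning can make a Newton-type method converge globally and superlinearly, with bounds independent of the stiffness of the non-linearity, the data and the mesh. For scalar problems the resulting iteration count is optimal. For systems, including elastic contact with arbitrary penalty parameters, a weaker superlinear rate holds with the same uniformity.

The estimates count outer iterations and assume exact solutions of the subproblems. Their constants depend on the number of subdomains and on the overlap. The rates concern convex energies of the form (1.1). For non-convex energies, we obtain only the first-order convergence of Remark 4.1. We do not know whether the rate of Theorem 5.3 also holds in class (V).

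## References

1. A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos, C. Sirotenko, *LeAP-SSN: A semismooth Newton method with global convergence rates*, arXiv:2508.16468.
2. I. Babuška, R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul. 9 (2011).
3. L. Badea, X.-C. Tai, J. Wang, *Convergence rate analysis of a multiplicative Schwarz method for variational inequalities*, SIAM J. Numer. Anal. 41 (2003).
4. K. Brenner, *Acceleration of Newton's method using nonlinear Jacobi preconditioning*, hal-02428366 (2020).
5. K. Brenner, *On global and monotone convergence of the preconditioned Newton's method for some mildly nonlinear systems*, in Domain Decomposition Methods in Science and Engineering XXVI, Springer.
6. X.-C. Cai, D. E. Keyes, *Nonlinearly preconditioned inexact Newton algorithms*, SIAM J. Sci. Comput. 24 (2002).
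7. X.-C. Cai, X. Li, *Inexact Newton methods with restricted additive Schwarz based nonlinear elimination for problems with high local nonlinearity*, SIAM J. Sci. Comput. 33 (2011).
8. C. Christof, G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, arXiv:2112.12018.
9. G. Ciaramella, F. Kwok, G. Müller, *Nonlinear optimized Schwarz preconditioner for elliptic optimal control problems*, arXiv:2104.00274.
10. V. Dolean, M. J. Gander, W. Kheriji, F. Kwok, R. Masson, *Nonlinear preconditioning: How to use a nonlinear Schwarz method to precondition Newton's method*, SIAM J. Sci. Comput. 38 (2016).
11. J. R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc. 95 (1985).
12. M. C. Ferris, O. L. Mangasarian, *Parallel variable distribution*, SIAM J. Optim. 4 (1994).
13. C. Gross, R. Krause, *On the globalization of ASPIN employing trust-region control strategies – convergence analysis and numerical examples*, arXiv:2104.05672.
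14. M. Hintermüller, K. Ito, K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. 13 (2002).
15. A. R. Conn, N. I. M. Gould, Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.
16. C. McCoid, M. J. Gander, *Cycles in Newton–Raphson preconditioned by Schwarz (ASPIN and its cousins)*, in Domain Decomposition Methods in Science and Engineering XXVI, Springer.
17. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
18. I. P. A. Papadopoulos, M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.
19. J. Park, *Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: Convergence rate independent of nonlinearity*, arXiv:2308.09997.
20. T. Radzik, *Newton's method for fractional combinatorial optimization*, Proc. 33rd IEEE FOCS (1992).
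21. X.-C. Tai, J. Xu, *Global and uniform convergence of subspace correction methods for some convex optimization problems*, Math. Comp. 71 (2002).
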